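\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtcolorbox{nbox}[1][]{enhanced,fonttitle=\scshape,#1}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tO}{\widetilde{O}}

\title{Non-Convex Total-Cost Constraints in Contextual Bandits with Knapsacks: A Topological Characterization, with Application to Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

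\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with knapsacks [CBwK] when the average cost vector has to stay close to an arbitrary closed set, at all rounds and not only at a known final one. Fairness requirements such as predictive parity or the absence of justified envy are of this form. They are not convex, and the existing theory does not cover them. For every model that is compact in total variation, we give a necessary and sufficient condition for regret and constraint violation to remain sublinear, uniformly over the model. The condition is topological: it describes how connected components of the set of optimal outcomes persist when the instance is perturbed. In semialgebraic models, any such guarantee can be improved to $t/\ln^2 t$, and to $t^{1-\alpha}$ when there are finitely many contexts. The exponent $2$ is optimal, and the best $\alpha$ may be arbitrarily small, or irrational. As an application, predictive parity may be impossible to sustain with a single unknown parameter, but it can be sustained in every compact model once the acceptance rate is fixed at a level no larger than the share of the smallest group.
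\end{abstract}

\section{Setting, literature review, and main contributions}

At each round $t \geq 1$, a learner sees a context $x_t$ in a Borel subset $\cX$ of a Euclidean space and chooses an action $a_t$ in a finite set $\cA$. It then observes an outcome $z_t = (r_t,c_t)$ in $Q = [0,1] \times [-1,1]^d$, made of a reward and a signed cost vector. The distribution of the contexts and the conditional distributions of the outcomes form the \emph{instance} $\theta$. The learner only knows that $\theta$ belongs to a \emph{model} $\Theta$. It has to earn almost as much as the best feasible static policy while its average cost stays close to a closed set $S \subseteq \R^d$. Usual CBwK corresponds to $S = \{c : c \leq B\}$ and to a known horizon $T$. Here $S$ need not be convex and there is no horizon: the learner may be audited on its whole record at any round. Box~A gives the protocol.

\begin{nbox}[title={Box A: CBwK with a closed constraint set, audited at all rounds}]
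\textbf{Known:} action set $\cA$; context set $\cX$; closed set $S$; model $\Theta$. \quad \textbf{Unknown:} $\theta \in \Theta$. \smallskip

\textbf{For rounds} $t = 1,2,\ldots$:
\begin{enumerate}
\item Based on the past, the learner chooses a policy $\pi_t : \cX \to \mathcal{P}(\cA)$;
\item A fresh context $x_t$ is drawn and the learner plays $a_t \sim \pi_t(x_t)$;
\item The outcome $z_t = (r_t,c_t)$ is drawn given $(x_t,a_t)$ and revealed.
\end{enumerate}
\textbf{Goal:} keep the regret and $\dist(c_1 + \dots + c_t,\, tS)$ small, simultaneously for all $t$.
\end{nbox}

\textbf{Overview of the literature review.}
Chzhen, Giraud, Li and Stoltz (2023) used CBwK to equalize average spendings between groups, with a total tolerance of order $\sqrt{T}$. Their constraint is linear because the denominators of the averages, the group proportions, are known and do not depend on the decisions. Many fairness criteria lack this property. To our knowledge, the subsequent literature on CBwK deals with convex sets $S$ only, and does not say which other constraints a learner can abide by.

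\textbf{Overview of our main contributions.}
We answer this question model by model.

\textbf{1.} For every closed set $S$ and every compact model, Theorem~\ref{th:main} characterizes the existence of a strategy with uniformly sublinear regret and violation at all rounds.

\textbf{2.} For semialgebraic models, Theorem~\ref{th:tame} shows that the condition is checked in $\dim\Theta$ pruning steps and that there is a gap. Either no sublinear bound holds below some fixed risk level, or the bound $t/\ln^2 t$ is achievable. With finitely many contexts, the latter becomes $t^{1-\alpha}$.

\textbf{3.} Predictive parity fails the condition in a model with four contexts. Adding an acceptance quota leaves the constraint non-convex, but makes it satisfy the condition in all compact models (Proposition~\ref{prop:pp}).

\textbf{4.} The form of these rates is optimal (Theorem~\ref{th:envy}). Avoiding justified envy among $2m+1$ priority classes has optimal rate $t^{\beta_m}$, where $\beta_m$ solves $\beta^m = 2(1-\beta)$; five classes give $t^{\sqrt{3}-1}$. With a continuum of priorities, the exponent $2$ in $t/\ln^2 t$ cannot be increased.

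\subsection{Detailed literature review}

\textbf{Convex constraints.}
Agrawal and Devanur (2014) introduced bandits with convex knapsacks. Signed costs with contexts were treated by Slivkins et al.\ (2023) and Chzhen et al.\ (2023). For linear constraints, regret and violation $\tO(\sqrt{T})$ are now available without Slater's condition (Guo et al., 2025; Ben Yahmed, 2026). Under convexity, a concatenation of nearly feasible blocks of rounds is nearly feasible, so a doubling trick removes the horizon. This fails for non-convex sets.

\textbf{Non-convex criteria.}
The closest bandit problem is the mean--variance one of Sani et al.\ (2012). They observed that mixing two equally good arms is costly, and obtained a $T^{2/3}$ bound by exploring and then committing; see Vakili and Zhao (2016) for a matching lower bound. That strategy needs $T$. A tie between two separated optima is the simplest way for our condition to fail, but not the only one (Example~\ref{ex:second}).

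\textbf{Approachability.}
Our notion of convergence is the one of Blackwell (1956), whose theory was applied to fairness, with convex targets, by Chzhen, Giraud and Stoltz (2021). Spinat (2002) characterized the closed sets that are approachable against an adversary. In our problem Nature is stationary, feedback is partial, and the target depends on the unknown instance.

\textbf{Fairness.}
Predictive parity (Chouldechova, 2017) has mostly been studied offline, for instance by Baumann et al.\ (2022). Gupta and Kamble (2021) showed that requiring consistent treatment across dates can prevent learning; our second example is in their spirit.

\textbf{Ideas borrowed from other fields.}
Components that survive perturbations are the essential components of Kinoshita (1952) and Kohlberg and Mertens (1986). Iterated pruning of set-valued maps comes from selection theory (Brown, 1989; see also the Glaeser refinements in Fefferman and Koll\'ar, 2013), and our proof that pruning stops uses generic continuity as in Daniilidis and Pang (2011). Dembo and Peres (1994) gave a topological criterion for a different statistical question, almost-sure testing. Planning towards a terminal set is standard in model predictive control (Mayne et al., 2000).

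\subsection{Outline}

Section~\ref{sec:setting} completes the setting and presents two fairness examples. Section~\ref{sec:main} states the characterization, the strategy and the rates. Section~\ref{sec:opt} deals with optimality and limitations. Full proofs are in the appendices.

\section{Further description of the setting, and two motivating examples}
\label{sec:setting}

Norms are Euclidean and $D$ is the diameter of $Q$. Let $\mu_\theta(\pi) \in Q$ be the expected outcome of a round played with policy $\pi$, and let $K_\theta$ be the set of all $\mu_\theta(\pi)$. This set is convex, and it is compact by weak-$*$ compactness of the set of policies. A point $(r,c) \in K_\theta$ is a \emph{feasible outcome} if $c \in S$. We denote by $\opt(\theta)$ the largest reward of a feasible outcome and by $W(\theta)$ the set of feasible outcomes achieving it. Performance is measured by the larger of regret and violation:
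\[
L_t = \max\Biggl\{ t\,\opt(\theta) - \sum_{s \leq t} r_s, \ \ \dist\biggl( \sum_{s \leq t} c_s, \, tS \biggr) \Biggr\}.
\]

\begin{definition}
A strategy \emph{guarantees $h$ at risk $\delta$} if $\P_\theta\bigl(\forall t \geq 1,\ L_t \leq h(t)\bigr) \geq 1-\delta$ for all $\theta \in \Theta$. The set $S$ is \emph{sustainable} on $\Theta$ if there is a strategy which, for each $\delta > 0$, guarantees some $h_\delta(t) = o(t)$ at risk $\delta$.
\end{definition}

Let $Z_t$ and $\bar\pi_t$ be the averages of the first $t$ outcomes and policies. Then $Z_t = \mu_\theta(\bar\pi_t) + M_t/t$, where $M_t$ is a martingale. The Hoeffding--Azuma inequality gives
\begin{equation}
\label{eq:azuma}
\P_\theta\bigl( \|M_t\| > x \bigr) \leq 2(d+1) \exp\bigl( -x^2/(2(d+1)t) \bigr).
\end{equation}
Hence, with probability at least $1-\delta$, for all $t$, $\|M_t\| \leq \Upsilon_{t,\delta} = \sqrt{2(d+1)\,t \ln(4(d+1)t^2/\delta)}$.

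\subsection{Motivating examples: predictive parity, and justified envy}
\label{sec:examples}

In both examples, the learner accepts ($a_t = 1$) or rejects ($a_t = 0$) an individual. The individual has a label $\xi_t \in \{0,1\}$, seen only upon acceptance. The reward is $\xi_t$ upon acceptance and $1/2$ otherwise.

\textbf{Predictive parity.}
The context includes a group $g_t$ from a finite set. The success rate among accepted individuals should be the same in all groups with acceptances. With $c_t = \bigl( a_t \mathbf{1}_{\{g_t = g\}}, \, a_t \xi_t \mathbf{1}_{\{g_t = g\}} \bigr)_g$, this is the non-convex set
\[
S_{\mathrm{pp}} = \bigl\{ (p_g,s_g)_g : \ s_g\, p_{g'} = s_{g'}\, p_g \ \text{ for all } g,g' \bigr\}.
\]
The same set arises in the example of Chzhen et al.\ (2023) if spendings are averaged over the beneficiaries of each group rather than over all its members.

\textbf{No justified envy.}
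Smaller contexts have higher priority. Nobody should be rejected while someone of lower priority is accepted, whatever their dates of arrival. Accordingly, $S$ is the set of expected costs of threshold policies, which accept below a threshold, reject above it, and may randomize at it. Labels are Bernoulli with parameter $1/2+\theta$, independently of the context, where $\theta \in [-1/4,1/4]$. We consider two versions.
\begin{itemize}
\item \emph{Finite:} $x_t$ is uniform on $\{-m,\ldots,m\}$ and $c_t = \bigl(a_t \mathbf{1}_{\{x_t = i\}}\bigr)_i$.
\item \emph{Continuous:} $x_t$ is uniform on $[0,1]$ and $c_t = (a_t, a_t x_t)$, so that $S = \{(p,p^2/2) : 0 \leq p \leq 1\}$.
\end{itemize}
In the continuous version, if a policy accepts $x$ with probability $\pi(x)$ and has expected cost $(p,s)$, then the mass of envious pairs is
\begin{equation}
\label{eq:envy}
I(\pi) = \iint_{x' < x} \pi(x) \bigl(1-\pi(x')\bigr) \, dx\, dx' = s - p^2/2 \geq 0.
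\end{equation}

\subsection{Models, and estimation of the instance}

Let $P_{\theta,a}$ be the joint law of the context and the outcome when $a$ is played, and let $\rho(\theta,\theta') = \sum_a \mathrm{TV}(P_{\theta,a},P_{\theta',a})$, where $\mathrm{TV}$ is the total-variation distance. Under any policy, the laws of one round under $\theta$ and $\theta'$ are within $\rho(\theta,\theta')$ in total variation. Therefore the laws of the first $n$ rounds are within $n\,\rho(\theta,\theta')$ under any strategy, and
\begin{equation}
\label{eq:lip}
\|\mu_\theta(\pi) - \mu_{\theta'}(\pi)\| \leq D\,\rho(\theta,\theta') \qquad \text{for all } \pi.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}
The metric space $(\Theta,\rho)$ is compact, and every instance has a feasible outcome.
\end{assumption}

It covers, for example, linear and logistic models with binary outcomes, bounded parameters and features, and a context density in a H\"older ball on a cube. Rates require more structure. Recall that a set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities.

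\begin{definition}
The model is \emph{tame} if $\Theta$ is a semialgebraic subset of a Euclidean space, $\rho$ is within constant factors of the Euclidean distance, and the sets $S$ and $\{(\theta,z) : z \in K_\theta\}$ are semialgebraic. It is \emph{tame and finite} if in addition $\cX$ is finite and $(\theta,\pi) \mapsto \mu_\theta(\pi)$ is semialgebraic.
\end{definition}

In a tame model, we replace $\rho$ by a multiple of the Euclidean distance that dominates it; the inequalities above remain true. Both versions of the envy example are tame. If $S$ is semialgebraic, so is any compact semialgebraic family of instances with finitely many contexts and outcome values.

Below, $C$ and $\kappa$ denote positive constants that depend only on the model and on $S$, and may change from line to line. Let $\mathcal{N}(\eps)$ be the covering number of $\Theta$ at radius $\eps$. Given $s$ rounds with uniformly random actions, the minimum-distance estimator $\hat\theta$ over a finite $\kappa\eps$-net (Yatracos, 1985; Devroye and Lugosi, 2001, Theorem~6.3) satisfies, by Hoeffding's inequality,
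\begin{equation}
\label{eq:est}
\P_\theta\bigl( \rho(\hat\theta,\theta) > \eps \bigr) \leq 2\,\mathcal{N}(\kappa\eps)^2 \, e^{-\kappa s \eps^2}.
\end{equation}

\section{Characterization of sustainable constraints, and a new strategy}
\label{sec:main}

The average $Z_t$ moves by at most $D/t$ per round. A learner that changes its target must therefore travel to the new one, and it is audited on the way. For $z = (r,c)$ and $w$ in $Q$, define the \emph{loss} and the \emph{barrier}
\[
\ell_\theta(z) = \max\bigl\{ \opt(\theta) - r, \ \dist(c,S), \ \dist(z,K_\theta) \bigr\},
\qquad
b_\theta(z,w) = \inf_{\gamma} \ \max_u \ \ell_\theta\bigl(\gamma(u)\bigr),
\]
where $\gamma$ ranges over the continuous paths from $z$ to $w$ in $Q$. The loss is $1$-Lipschitz and vanishes exactly on $W(\theta)$. We write $b_\theta(z,A) = \inf_{w \in A} b_\theta(z,w)$, with $\inf \emptyset = +\infty$.

\begin{definition}
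A family of sets $F(\theta) \subseteq W(\theta)$ is \emph{persistent} if for all $\theta \in \Theta$ and all $z \in F(\theta)$,
\begin{equation}
\label{eq:pers}
b_{\theta'}\bigl(z,F(\theta')\bigr) \to 0 \qquad \text{as } \theta' \to \theta.
\end{equation}
A union of persistent families is persistent. The largest one is the \emph{core}, denoted by $W_\infty$.
\end{definition}

\begin{theorem}
\label{th:main}
The set $S$ is sustainable on $\Theta$ if and only if $W_\infty(\theta) \neq \emptyset$ for all $\theta \in \Theta$.
\end{theorem}

The value $\opt$ is allowed to be discontinuous. When it is continuous, the condition depends on the sets $W(\theta)$ alone.

\begin{lemma}
\label{lm:comp}
If $\opt$ is continuous, then~\eqref{eq:pers} holds if and only if the distance between $F(\theta')$ and the connected component of $z$ in $W(\theta)$ tends to $0$ as $\theta' \to \theta$.
\end{lemma}

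\subsection{The strategy}

Assume that the core is nowhere empty. It may vary discontinuously with $\theta$, so aiming at the core of an estimate is unsafe. We aim at the core of a nearby instance whose core points are good starting points for all plausible instances. Let
\[
\omega(\theta,\theta') = \max\bigl\{ D\,\rho(\theta,\theta'), \ \opt(\theta') - \opt(\theta) \bigr\}.
\]
We call $\theta$ an \emph{$\eps$-proxy} of $\theta'$ if $\omega(\theta,\theta') \leq \eps$ and $b_{\theta'}\bigl(z,W_\infty(\theta')\bigr) < \eps$ for all $z \in W_\infty(\theta)$.

\begin{lemma}[proxies]
\label{lm:proxy}
For each $\eps > 0$, there is $\lambda(\eps) > 0$ such that the instances of any closed ball of radius $\lambda(\eps)$ have a common $\eps$-proxy. In a tame model, there is an integer $q \geq 2$ such that $\lambda(\eps) = 2\eps^q$ is suitable for all small $\eps$.
\end{lemma}

Travel is planned on a logarithmic time scale. Suppose that the average is $z$ at date $n$ and that the outcome at date $ne^u$ is $y(u)$. The average at that date is then
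\[
Y(u) = e^{-u} z + \int_0^u e^{v-u}\, y(v) \, dv.
\]

\begin{lemma}[steering]
\label{lm:steer}
Let $z \in Q$ and $w \in W(\theta)$ with $b_\theta(z,w) < \eps \leq 1/2$. There is a measurable plan $y : [0,\infty) \to K_\theta$ with $y(u) = w$ for $u \geq H$ and $\ell_\theta(Y(u)) \leq \eta$ for all $u \geq 0$, where one may take:

(a) $\eta = 4\eps$ and $H$ depending only on $\eps$ and $d$, in any model;

(b) any $H > 0$ and $\eta = 2\eps + C/H^2$, in a tame model;

(c) $H = C \ln(1/\eps)$ and $\eta = C\eps$, in a tame and finite model.
\end{lemma}

\begin{nbox}[title={Box B: Steering between the cores of successive proxies}]
\textbf{Inputs:} accuracies $1/2 \geq \eps_0 > \eps_1 > \cdots \to 0$ with $2\eps_{j+1} \leq \lambda(\eps_j)$; dates $n_1 < n_2 < \cdots$ \smallskip

\textbf{Initialization:} $w_0 \in Q$ is arbitrary. Actions are uniformly random up to round $n_1$, and also at every round that is a perfect square (this overrides Step~4). \smallskip

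\textbf{For regimes} $j = 1,2,\ldots$, made of the rounds $n_j < t \leq n_{j+1}$:
\begin{enumerate}
\item From the square rounds up to $n_j$, compute the estimate $\hat\theta_j$ of~\eqref{eq:est} with accuracy $\eps_{j+1}$;
\item Pick a common $\eps_j$-proxy $\theta_j$ of the instances within $2\eps_{j+1}$ of $\hat\theta_j$;
\item If some $w_j \in W_\infty(\theta_j)$ satisfies $b_{\theta_j}(w_{j-1},w_j) < \eps_{j-1}$, let $y$ be the plan of Lemma~\ref{lm:steer} from $w_{j-1}$ to $w_j$ under $\theta_j$. Otherwise, pick any $w_j \in W_\infty(\theta_j)$ and let $y \equiv w_j$;
\item At round $t$, use a policy $\pi_t$ such that $\mu_{\theta_j}(\pi_t) = \int_{t-1}^t y\bigl(\ln(s/n_j)\bigr)\, ds$.
\end{enumerate}
\end{nbox}

Step~4 is possible because $K_{\theta_j}$ is convex and compact. The estimates range over finite nets, so the choices raise no measurability issue.

\begin{proof}[Proof sketch of Theorem~\ref{th:main}]
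When two consecutive estimates are accurate, $\theta_{j-1}$ is a proxy of $\theta_j$, and the average travels from $w_{j-1}$ to $w_j$ with a small loss. Conversely, under a successful strategy, the average is confined to the vicinity of one component after a date that does not depend on $\theta$. Close instances cannot be told apart by that date, so the possible limit points form a persistent family. Complete proofs are in Appendices~\ref{app:neg} and~\ref{app:pos}.
\end{proof}

\subsection{Rates in tame models}

Define the pruning sequence by $W_0 = W$ and
\[
W_{i+1}(\theta) = \Bigl\{ z \in W_i(\theta) : \ b_{\theta'}\bigl(z,W_i(\theta')\bigr) \to 0 \ \text{ as } \theta' \to \theta \Bigr\}.
\]

\begin{theorem}
\label{th:tame}
Consider a tame model. Let $k = \dim\Theta$ and let $N < \infty$ be the largest number of connected components of a set $W(\theta)$. Then $W_\infty = W_k$, and the following alternative holds.

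(a) If $W_k(\theta)$ is empty for some $\theta$, no strategy guarantees any $h(t) = o(t)$ at a risk $\delta < 1/(1+2kN^k)$.

(b) Otherwise, the Box~B strategy, with inputs not depending on $\delta$, guarantees at every risk $\delta \in (0,1)$
\[
h(t) = \frac{C\,t}{\ln^2 (2t)} + C \ln^C (e/\delta).
\]
If the model is tame and finite, it guarantees $h(t) = C\,t^{1-\alpha} + C \ln^C(e/\delta)$ for some $\alpha > 0$.
\end{theorem}

The square in (b) has a simple origin. A running average lags behind a slowly moving target. To first order, the lag is along the path, where the loss is small anyway. Only the curvature of the path is paid for.

\subsection{Discussion of the condition, and application to predictive parity}

\begin{corollary}
\label{cor:conn}
Assume that whenever $z \in W(\theta)$ and $w = \lim w_n$, with $w_n \in W(\theta_n)$ and $\theta_n \to \theta$, the points $z$ and $w$ lie in a connected set of feasible outcomes of $\theta$ whose rewards are at least that of $w$. Then $S$ is sustainable. This applies if $S$ is convex, and also if $\opt$ is continuous and all sets $W(\theta)$ are connected.
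\end{corollary}

\begin{proposition}
\label{prop:pp}
(a) In some model with two groups, four contexts, a known context distribution and one unknown parameter, no strategy guarantees any $h(t) = o(t)$ for $S_{\mathrm{pp}}$ at a risk $\delta < 1/5$.

(b) Let $B > 0$. The set $S_{\mathrm{pp}} \cap \{\sum_g p_g = B\}$ is sustainable on every compact model in which each group always has probability at least $B$.
\end{proposition}

For a finite $\cX$, part (b) applies to the model of all such instances, and Theorem~\ref{th:tame} then gives a polynomial rate. The next example shows that pruning does have to be iterated.

\begin{example}
\label{ex:second}
\upshape
For $\theta \in [-1,1]^2$ and $s \in [-1,1]$, let $f_\theta(s) = \theta_1 s + \theta_2 s^2 - s^4$ and $v(\theta) = \max f_\theta - (|\theta_1| - \theta_2)_+$. There is one context. Each action is a point $c \in \{-1,1\}^4$, with cost $c$ and a Bernoulli reward of mean $1/2 + (\theta_1 c_1 + \theta_2 c_2 - c_3 + v(\theta) c_4)/10$. Let $S$ consist of the curve $(s,s^2,s^4,0)$ and of the isolated point $(0,0,0,1)$.

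The maximizers of $f_\theta$ are always optimal, and the isolated point is optimal when $\theta_2 \geq |\theta_1|$. We use Lemma~\ref{lm:comp}. Off the ray $\{\theta_1 = 0 < \theta_2\}$, the maximizer of $f_\theta$ is unique and survives the first pruning. On the ray, the two maximizers are removed and the isolated point survives. Thus $W_1$ is nowhere empty. At the origin, only $s = 0$ is left in $W_1$, and approaching along the ray shows that $W_2(0) = \emptyset$.
\end{example}

\section{Optimality of the rates, and limitations}
\label{sec:opt}

In the envy example, $\opt(\theta) = 1/2 + \theta_+$. The set $W(\theta)$ is a point for $\theta \neq 0$, and is the whole curve of threshold policies for $\theta = 0$. By Corollary~\ref{cor:conn}, both versions are sustainable.

\begin{theorem}
\label{th:envy}
(a) In the finite version with $m \geq 1$, let $\beta_m \in (1/2,1)$ be the root of $\beta^m = 2(1-\beta)$. For each $\delta$, some strategy guarantees $\tO(t^{\beta_m})$ at risk $\delta$. No strategy guarantees $O(t^\beta)$ with $\beta < \beta_m$ at risk $1/4$.

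(b) In the continuous version, $O(t/\ln^2 (2t))$ is guaranteed at every risk by Theorem~\ref{th:tame}. No strategy guarantees $O(t/\ln^\zeta (2t))$ with $\zeta > 2$ at risk $1/4$.
\end{theorem}

Here $\tO$ hides logarithmic factors. We have $\beta_1 = 2/3$, $\beta_2 = \sqrt{3}-1$ and $\beta_m \to 1$. Hence the exponent $\alpha$ of Theorem~\ref{th:tame} has to depend on the model, and continuous contexts can be harder than any finite number of them.

\textbf{Limitation 1: Model-wise rates.}
We do not determine the best rate for each sustainable model. For linear constraints, the known $\sqrt{t}$ bounds are better than those of Box~B. In Theorem~\ref{th:envy}(b), factors $(\ln t)^{o(1)}$ are left open.

\textbf{Limitation 2: Computation.}
Box~B needs the core and the proxies, and we make no claim of efficiency. Our constants are not explicit.

\textbf{Limitation 3: Compactness.}
The necessity part of Theorem~\ref{th:main} does not use compactness, but the sufficiency part does. Unlike Chzhen et al.\ (2023), we cannot allow an unrestricted distribution of continuous contexts.

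\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=0pt}
\item S.~Agrawal and N.~Devanur. Bandits with concave rewards and convex knapsacks. \emph{EC}, 2014.
\item J.~Baumann, A.~Hann\'ak, and C.~Heitz. Enforcing group fairness in algorithmic decision making: utility maximization under sufficiency. \emph{FAccT}, 2022.
\item A.~Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.
\item D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\item J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\item A.~L.~Brown. Set valued mappings, continuous selections, and metric projections. \emph{J. Approx. Theory}, 1989.
\item A.~Chouldechova. Fair prediction with disparate impact. \emph{Big Data}, 2017.
\item E.~Chzhen, C.~Giraud, and G.~Stoltz. A unified approach to fair online learning via Blackwell approachability. \emph{NeurIPS}, 2021.
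\item E.~Chzhen, C.~Giraud, Z.~Li, and G.~Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. \emph{NeurIPS}, 2023.
\item A.~Daniilidis and C.~H.~J.~Pang. Continuity and differentiability of set-valued maps revisited in the light of tame geometry. \emph{J. London Math. Soc.}, 2011.
\item A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.}, 1994.
\item L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\item C.~Fefferman and J.~Koll\'ar. Continuous solutions of linear equations. In \emph{From Fourier Analysis and Number Theory to Radon Transforms and Geometry}. Springer, 2013.
\item H.~Guo, L.~Zu, and X.~Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. \emph{ICML}, 2025.
\item S.~Gupta and V.~Kamble. Individual fairness in hindsight. \emph{JMLR}, 2021.
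\item S.~Kinoshita. On essential components of the set of fixed points. \emph{Osaka Math. J.}, 1952.
\item E.~Kohlberg and J.-F.~Mertens. On the strategic stability of equilibria. \emph{Econometrica}, 1986.
\item D.~Mayne, J.~Rawlings, C.~Rao, and P.~Scokaert. Constrained model predictive control: stability and optimality. \emph{Automatica}, 2000.
\item J.~Pila and A.~Wilkie. The rational points of a definable set. \emph{Duke Math. J.}, 2006.
\item A.~Sani, A.~Lazaric, and R.~Munos. Risk-aversion in multi-armed bandits. \emph{NeurIPS}, 2012.
\item A.~Slivkins, K.~A.~Sankararaman, and D.~Foster. Contextual bandits with packing and covering constraints: a modular Lagrangian approach via regression. \emph{COLT}, 2023.
\item X.~Spinat. A necessary and sufficient condition for approachability. \emph{Math. Oper. Res.}, 2002.
\item S.~Vakili and Q.~Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. \emph{IEEE J. Sel. Top. Signal Process.}, 2016.
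\item Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\end{list}}

\appendix

\section{Barriers: proofs of Lemma~\ref{lm:comp} and Corollary~\ref{cor:conn}}
\label{app:basic}

The barrier is symmetric. Concatenating paths, and using straight segments, we get
\begin{equation}
\label{eq:ultra}
b_\theta(z,w) \leq \max\{b_\theta(z,z'),\, b_\theta(z',w)\}
\qquad \text{and} \qquad
\ell_\theta(z) \leq b_\theta(z,w) \leq \ell_\theta(z) + \|z-w\|.
\end{equation}
In particular, $b_\theta$ is $1$-Lipschitz in each argument. Two points of a connected set $\Gamma \subseteq Q$ are joined by finite chains in $\Gamma$ with arbitrarily small steps, so
\begin{equation}
\label{eq:conn}
b_\theta(z,w) \leq \sup\nolimits_\Gamma \ell_\theta \qquad \text{for all } z,w \in \Gamma.
\end{equation}
If $\theta_n \to \theta$, every limit of points $w_n \in W(\theta_n)$ is a feasible outcome of $\theta$, by~\eqref{eq:lip} and because $S$ and $K_\theta$ are closed. Hence $\opt$ is upper semicontinuous. Together with~\eqref{eq:lip}, this yields
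\begin{equation}
\label{eq:omega}
\ell_{\theta'} \leq \ell_\theta + \omega(\theta,\theta'), \qquad
b_{\theta'} \leq b_\theta + \omega(\theta,\theta'), \qquad
\omega(\theta,\theta') \to 0 \ \text{ as } \theta' \to \theta.
\end{equation}
Finally, since $\mu_\theta(\bar\pi_t) \in K_\theta$,
\begin{equation}
\label{eq:Lell}
L_t \leq t\,\ell_\theta(Z_t) \leq \max\{L_t, \|M_t\|\} \qquad \text{and} \qquad L_t \leq Dt.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:comp}]
Let $\Gamma$ be the component of $z$. By \eqref{eq:ultra}--\eqref{eq:omega}, we have $b_{\theta'}(z,F(\theta')) \leq \omega(\theta,\theta') + \dist(\Gamma,F(\theta'))$, which proves one implication.

Conversely, assume~\eqref{eq:pers} and let $\theta_n \to \theta$. For large $n$, pick $w_n \in F(\theta_n)$ with $b_{\theta_n}(z,w_n) \to 0$. By continuity of $\opt$, we have $\omega(\theta_n,\theta) \to 0$, so every cluster point $w$ of $(w_n)$ satisfies $b_\theta(z,w) = 0$. Thus, for each $\eps > 0$, the point $w$ lies in the component of $z$ in $\{\ell_\theta \leq \eps\}$. These components are nested, compact and connected. Their intersection is therefore a connected subset of $W(\theta)$, and $w \in \Gamma$. Hence $\dist(w_n,\Gamma) \to 0$.
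\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conn}]
We show that $W$ is persistent and apply Theorem~\ref{th:main}. Otherwise, there are $z \in W(\theta)$ and $\theta_n \to \theta$ such that $b_{\theta_n}(z,W(\theta_n))$ stays away from $0$. Along a subsequence, points $w_n \in W(\theta_n)$ converge to some $w$. On the connected set given by the assumption, $\ell_{\theta_n} \leq \max\{\|w_n - w\|, \, D\rho(\theta,\theta_n)\}$. By~\eqref{eq:ultra} and~\eqref{eq:conn}, $b_{\theta_n}(z,w_n) \to 0$, a contradiction. In the two special cases, the connected set is the segment $[z,w]$ and the set $W(\theta)$, respectively.
\end{proof}

\section{Tame models: regular paths, and termination of pruning}
\label{app:tame}

We use the following results. For (F1) and (F2), see Bochnak et al.\ (1998, Chapter~2 and Section~9.3, on Hardt's triviality theorem). Result (F3) is the Yomdin--Gromov parametrization, in the version for families of Pila and Wilkie (2006, Corollary~5.2). A family $(A_\tau)$ is semialgebraic if $\{(\tau,z) : z \in A_\tau\}$ is.

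\textbf{(F1)} Sets defined from semialgebraic sets by first-order formulas are semialgebraic. The dimension of a semialgebraic set is its Hausdorff dimension, with $\dim\emptyset = -1$, and $\dim(\overline{A} \setminus A) < \dim A$ if $A \neq \emptyset$. A positive semialgebraic function of $\eps \in (0,1]$ exceeds some power of $\eps$ near $0$.

\textbf{(F2)} In a semialgebraic family, the number of connected components is bounded, the components are path-connected, and the relation ``$z$ and $w$ lie in the same component of $A_\tau$'' is semialgebraic in $(\tau,z,w)$. In a semialgebraic family of continuous real functions on $[0,1]$, the number of monotonicity intervals is bounded.

\textbf{(F3)} Let $(A_\tau)$ be a semialgebraic family of non-empty subsets of a fixed bounded set. Each $A_\tau$ is the union of the images of a bounded number of $C^2$ maps defined on open unit cubes. These maps form semialgebraic families, and their first and second derivatives are bounded uniformly in $\tau$.

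\begin{lemma}
\label{lm:path}
Let the sets $A_\tau$ in (F3) be closed. There is a constant $C$ such that any two points of a same component of any $A_\tau$ are joined by a path $g : [0,1] \to A_\tau$ with the following properties: $g'$ is $C$-Lipschitz, $g'(0) = g'(1) = 0$, and each coordinate of $g$ has at most $C$ monotonicity intervals.
\end{lemma}

\begin{proof}
The maps of (F3) extend to the closed cubes, with bounded Lipschitz differentials. Their images are compact connected subsets of $A_\tau$ that cover it. Two points of a same component are therefore linked by a chain of distinct images, each meeting the next. In each image, join the entry point to the exit point by the image of a segment of the cube, parametrized by $s \mapsto 3s^2 - 2s^3$. Each piece has a Lipschitz derivative that vanishes at both ends, and (F2) applies to its coordinates. Concatenate these boundedly many pieces and rescale time.
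\end{proof}

\begin{lemma}
\label{lm:prune}
In a tame model, $b$ and all $W_i$ are semialgebraic, and $W_\infty = W_k$ for $k = \dim\Theta$.
\end{lemma}

\begin{proof}
The barrier $b_\theta(z,w)$ is the infimum of the $\eps$ such that $z$ and $w$ lie in the same component of $\{\ell_\theta \leq \eps\}$. The first claim follows from (F1) and (F2). By induction, every persistent family is contained in every $W_i$. It remains to show that $W_{k+1} = W_k$, which means that $W_k$ is persistent.

Let $\Theta_{-1} = \Theta$ and let $\Theta_i$ be the closure of $\{\theta : W_{i+1}(\theta) \neq W_i(\theta)\}$. Fix $i \geq 0$ and write $A = \Theta_{i-1}$. If $A$ is empty, so is $\Theta_i$. Otherwise, we claim that $\dim\Theta_i < \dim A$. This gives $\Theta_k = \emptyset$, as desired.

Let $E$ be the semialgebraic set of the $\theta \in A$ such that, for some $z \in W_i(\theta)$, the distance $\dist(z,W_i(\theta'))$ does not tend to $0$ as $\theta' \to \theta$ within $A$. For an open ball $O$ with rational center and radius, let $A_O = \{\theta' \in A : W_i(\theta') \cap O = \emptyset\}$. Then $E$ is covered by the countably many sets $\overline{A_O} \setminus A_O$, each of dimension at most $\dim A - 1$. Hence $\dim \overline{E} = \dim E < \dim A$.

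Now let $\theta \in \Theta \setminus E$ and $z \in W_i(\theta)$. If $\theta' \to \theta$ within $A$, then $\theta \in A$, and~\eqref{eq:ultra} gives $b_{\theta'}(z,W_i(\theta')) \leq \dist(z,W_i(\theta')) \to 0$. If $\theta' \to \theta$ outside $A$, then $i \geq 1$ and $W_i(\theta') = W_{i-1}(\theta')$, so the same convergence holds by the definition of $W_i(\theta)$. Thus $z \in W_{i+1}(\theta)$. This shows that $\Theta_i \subseteq \overline{E}$ and proves the claim.
\end{proof}

\section{Proofs of the impossibility parts of Theorems~\ref{th:main} and~\ref{th:tame}}
\label{app:neg}

\textbf{Step 1: Late averages stay in one component.}
By~\eqref{eq:ultra} and $\|Z_{t+1} - Z_t\| \leq D/t$,
\begin{equation}
\label{eq:late}
b_\theta(Z_n,Z_t) \leq \sup_{s \geq n} \ell_\theta(Z_s) + D/n \qquad \text{for all } t \geq n.
\end{equation}
Hence, on the event $G_\theta = \{\ell_\theta(Z_t) \to 0\}$, every cluster point $w$ of $(Z_t)$ belongs to $W(\theta)$ and satisfies $b_\theta(w,Z_t) \to 0$. If the strategy guarantees some $h(t) = o(t)$ at risk $\delta$, then $\P_\theta(G_\theta) \geq 1-\delta$ by~\eqref{eq:azuma} and~\eqref{eq:Lell}.

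\textbf{Step 2: Transfer to close instances.}
Let $E_\theta(z,\eps) = \{\limsup_t b_\theta(z,Z_t) < \eps\}$. We claim that if the strategy guarantees some $h(t) = o(t)$ at risk $\delta$, then for all $\theta$, $z$ and $\eps > 0$,
\begin{equation}
\label{eq:transfer}
\liminf_{\theta' \to \theta} \ \P_{\theta'}\bigl(E_{\theta'}(z,2\eps)\bigr) \geq \P_\theta\bigl(E_\theta(z,\eps)\bigr) - \delta.
\end{equation}
Fix $\eta > 0$. By~\eqref{eq:Lell}, \eqref{eq:late} and the bound $\Upsilon_{t,\eta}$ on the martingale, for all large $n$,
\[
\inf_{\theta' \in \Theta} \P_{\theta'}\bigl( \forall t \geq n, \ b_{\theta'}(Z_n,Z_t) \leq \eps \bigr) \geq 1 - \delta - \eta.
\]
By Fatou's lemma, we also have $\P_\theta(b_\theta(z,Z_n) < \eps) \geq \P_\theta(E_\theta(z,\eps)) - \eta$ for all large $n$. Fix such an $n$. Let $\theta'$ be so close to $\theta$ that $n\rho(\theta,\theta') \leq \eta$ and $\omega(\theta,\theta') \leq \eps/2$. The event $\{b_\theta(z,Z_n) < \eps\}$ depends only on the first $n$ rounds, so its probability drops by at most $\eta$ under $\theta'$. By~\eqref{eq:omega}, it implies $b_{\theta'}(z,Z_n) < 3\eps/2$. Using~\eqref{eq:ultra}, we get $\P_{\theta'}(E_{\theta'}(z,2\eps)) \geq \P_\theta(E_\theta(z,\eps)) - \delta - 3\eta$, which proves~\eqref{eq:transfer}.

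\textbf{Step 3: Necessity in Theorem~\ref{th:main}.}
Consider a strategy that makes $S$ sustainable. Then $\P_\theta(G_\theta) = 1$ and~\eqref{eq:transfer} holds with $\delta = 0$. Define
\[
F(\theta) = \bigl\{ z \in W(\theta) : \ \P_\theta(E_\theta(z,\eps)) > 0 \ \text{ for all } \eps > 0 \bigr\}.
\]
For each $z \in W(\theta) \setminus F(\theta)$, some event $E_\theta(z,\eps_z)$ is null. By Step~1, almost surely no cluster point lies in the open ball of center $z$ and radius $\eps_z$. Countably many of these balls cover $W(\theta) \setminus F(\theta)$. Hence, almost surely, all cluster points lie in $F(\theta)$. In particular, $F(\theta) \neq \emptyset$.

Let $z \in F(\theta)$ and $\eps > 0$. By~\eqref{eq:transfer}, the event $E_{\theta'}(z,2\eps)$ has positive probability under all $\theta'$ close to $\theta$. On this event, almost surely, a cluster point $w \in F(\theta')$ satisfies $b_{\theta'}(z,w) < 2\eps$. Thus $F$ is persistent, and the core is nowhere empty.

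\textbf{Step 4: Proof of Theorem~\ref{th:tame}(a).}
Assume that a strategy guarantees some $h(t) = o(t)$ at risk $\delta$. Let $\delta_0 = 0$ and $\delta_{i+1} = N\delta_i + 2\delta$. We show by induction that
\[
\P_\theta\bigl( b_\theta(z,Z_t) \to 0 \bigr) \leq \delta_i \qquad \text{for all } \theta \text{ and all } z \in W(\theta) \setminus W_i(\theta).
\]
By~\eqref{eq:conn}, the event on the left depends only on the component of $z$. The case $i = 0$ is void. For the induction step, it suffices to consider $z \in W_i(\theta) \setminus W_{i+1}(\theta)$. There are $\eps > 0$ and instances $\theta'$ arbitrarily close to $\theta$ with $b_{\theta'}(z,W_i(\theta')) \geq 2\eps$. On $E_{\theta'}(z,2\eps) \cap G_{\theta'}$, any cluster point $w$ lies in $W(\theta') \setminus W_i(\theta')$ and satisfies $b_{\theta'}(w,Z_t) \to 0$. A union bound over the components gives $\P_{\theta'}(E_{\theta'}(z,2\eps)) \leq \delta + N\delta_i$. Then~\eqref{eq:transfer} gives $\P_\theta(E_\theta(z,\eps)) \leq \delta_{i+1}$, which completes the induction.

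If $W_k(\theta) = \emptyset$, we obtain $1-\delta \leq \P_\theta(G_\theta) \leq N\delta_k \leq 2kN^k\delta$. \qed

\section{Analysis of the Box~B strategy}
\label{app:pos}

\subsection{Proof of Lemma~\ref{lm:proxy}}

Fix $\theta$ and $\eps$. Apply~\eqref{eq:pers} to the points of a finite $(\eps/2)$-net of $W_\infty(\theta)$. Since barriers are $1$-Lipschitz, and by~\eqref{eq:omega}, $\theta$ is an $\eps$-proxy of all instances in some open neighborhood of $\theta$. These neighborhoods cover the compact space $\Theta$, and Lebesgue's number lemma provides $\lambda(\eps)$.

In a tame model, by Lemma~\ref{lm:prune} and (F1), the supremum of the suitable radii in $(0,1]$ is a positive semialgebraic function of $\eps$. It therefore exceeds $2\eps^q$ near $0$ for some integer $q \geq 2$. \qed

\subsection{Proof of Lemma~\ref{lm:steer}}

For (a) and (b), we build a continuous path $\gamma : \R \to Q$, equal to $z$ on $(-\infty,0]$ and to $w$ on $[H,\infty)$, and let $y(u)$ be the projection of $\gamma(u)$ on $K_\theta$. Let $U$ be a standard exponential variable. Since $\E[\gamma(u-U)] = e^{-u}z + \int_0^u e^{v-u}\gamma(v)\,dv$,
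\begin{equation}
\label{eq:conv}
\bigl\| Y(u) - \E[\gamma(u-U)] \bigr\| \leq \sup_v \ell_\theta(\gamma(v)).
\end{equation}

\textbf{Case (a).}
Among the chains from $z$ to $w$ in $\{\ell_\theta \leq \eps\}$ with steps at most $\eps$, take one with the fewest points. Its non-consecutive points are more than $\eps$ apart, so their number is bounded in terms of $\eps$ and $d$. Let $\gamma$ interpolate the chain linearly, making one step per unit of time. Then $\ell_\theta(\gamma) \leq 3\eps/2$. Moreover $\gamma$ is $\eps$-Lipschitz, so $\|\E[\gamma(u-U)] - \gamma(u)\| \leq \eps$. By~\eqref{eq:conv}, $\ell_\theta(Y(u)) \leq 4\eps$.

\textbf{Case (b).}
Apply Lemma~\ref{lm:path} to the family $\{\ell_\theta \leq \eps\}$, indexed by $(\theta,\eps)$, and let $\gamma(u) = g(u/H)$ on $[0,H]$. Then $\gamma'$ is $(C/H^2)$-Lipschitz on $\R$. As $U$ has mean and variance $1$, a Taylor expansion at $u-1$ gives
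\[
\bigl\| \E[\gamma(u-U)] - \gamma(u-1) \bigr\| \leq C/(2H^2).
\]
By~\eqref{eq:conv}, $\ell_\theta(Y(u)) \leq 2\eps + C/H^2$.

\textbf{Case (c).}
Policies now form a polytope in $\R^{\cX \times \cA}$, and $\mu_\theta$ is linear. Project on $K_\theta$ a path from $z$ to $w$ along which $\ell_\theta \leq \eps$. We get a compact connected set $\Gamma \subseteq K_\theta$ on which $\ell_\theta \leq 2\eps$. It contains $w$ and a point $z'$ with $\|z'-z\| \leq \eps$. The map $\mu_\theta$ sends the compact set of policies $\mu_\theta^{-1}(\Gamma)$ onto $\Gamma$ with convex fibers, so this set is connected. Apply Lemma~\ref{lm:path} to the family $\{\pi : \ell_\theta(\mu_\theta(\pi)) \leq 2\eps\}$. It gives a path $g$ of policies with $\mu_\theta(g(0)) = z'$, $\mu_\theta(g(1)) = w$ and $\ell_\theta(\mu_\theta(g)) \leq 2\eps$.

Mix it with the uniform policy: $\sigma_{x,a} = (1-\eps) g_{x,a} + \eps/|\cA|$. Each function $\ln \sigma_{x,a}$ has total variation at most $C \ln(|\cA|/\eps)$. Reparametrize by
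\[
u(s) = s + \sum_{x,a} \bigl( \text{total variation of } \ln \sigma_{x,a} \text{ on } [0,s] \bigr),
\]
and let $H' = u(1) \leq C\ln(1/\eps)$. As functions of $u$, all $\ln\sigma_{x,a}$ are $1$-Lipschitz. Hence, for almost all $u$, the vector $\sigma(u) + \sigma'(u)$ is non-negative. Its coordinates sum to $1$ for each $x$, so it is a policy. Let $y = \mu_\theta(\sigma + \sigma')$ at these points of $[0,H')$, and $y = w$ elsewhere. Since $(e^u \sigma)' = e^u(\sigma + \sigma')$,
\[
Y(u) = \mu_\theta(\sigma(u)) + e^{-u} \bigl( z - \mu_\theta(\sigma(0)) \bigr) \qquad \text{for } u \leq H'.
\]
This point is within $(1+2D)\eps$ of the corresponding point $\mu_\theta(g)$. For $u \geq H'$, the point $Y(u)$ lies on the segment from $Y(H')$ to $w$, hence within $(1+2D)\eps$ of $w$. In both cases, $\ell_\theta(Y(u)) \leq (3+2D)\eps$. \qed

\subsection{Sufficiency in Theorem~\ref{th:main}, and proof of Theorem~\ref{th:tame}(b)}

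Let $(H_j,\eta_j)$ be given by Lemma~\ref{lm:steer} for $\eps = \eps_{j-1}$. We will choose the dates so that
\begin{equation}
\label{eq:dates}
n_j \geq \eps_j^{-2} \qquad \text{and} \qquad n_{j+1} \geq n_j\, e^{H_j}/\eps_j.
\end{equation}
Let $\theta$ be the true instance. Let $\cE_j$ be the event that $\rho(\hat\theta_j,\theta) \leq \eps_{j+1}$ and that $\|M_t\| \leq \eps_j t$ for all $t \geq n_j$. By~\eqref{eq:azuma} and~\eqref{eq:est},
\begin{equation}
\label{eq:prob}
\P_\theta(\cE_j^c) \leq 2\,\mathcal{N}(\kappa\eps_{j+1})^2 \exp\bigl(-\kappa\,\eps_{j+1}^2 \lfloor \sqrt{n_j} \rfloor\bigr) + C \sum_{t \geq n_j} \exp(-\kappa\,\eps_j^2\, t).
\end{equation}

\textbf{Step 1: The average follows the plan.}
For $n_j \leq t \leq n_{j+1}$, let $Y_t = Y(\ln(t/n_j))$ be the planned average of regime $j$, started from $z = w_{j-1}$. A change of variables gives
\[
t\,Y_t = n_j w_{j-1} + \int_{n_j}^t y\bigl(\ln(s/n_j)\bigr)\,ds,
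\qquad \text{while} \qquad
t\,Z_t = n_j Z_{n_j} + \sum_{s = n_j+1}^t \mu_\theta(\pi_s) + M_t - M_{n_j}.
\]
On $\cE_j$, the instance $\theta_j$ is an $\eps_j$-proxy of $\theta$. By~\eqref{eq:lip}, $\mu_\theta(\pi_s)$ is then within $\eps_j$ of its planned value, except at the square rounds. There are at most $\sqrt{t} \leq \eps_j t$ of these. Hence, on $\cE_j$,
\begin{equation}
\label{eq:track}
\|Z_t - Y_t\| \leq \frac{n_j}{t} \|Z_{n_j} - w_{j-1}\| + (3+D)\eps_j.
\end{equation}
In both cases of Step~3 of Box~B, $\|Y(u) - w_j\| \leq D e^{H_j - u}$ for $u \geq H_j$. By~\eqref{eq:dates} and~\eqref{eq:track}, whatever happened in earlier regimes,
\begin{equation}
\label{eq:end}
\|Z_{n_{j+1}} - w_j\| \leq (3+3D)\eps_j \qquad \text{on } \cE_j.
\end{equation}

\textbf{Step 2: The plan has a small loss.}
Let $j \geq 2$. On $\cE_{j-1} \cap \cE_j$, we have $\rho(\theta_j,\hat\theta_{j-1}) \leq \rho(\theta_j,\theta) + \rho(\theta,\hat\theta_{j-1}) \leq 2\eps_j$. Thus $\theta_{j-1}$ is an $\eps_{j-1}$-proxy of $\theta_j$. As $w_{j-1} \in W_\infty(\theta_{j-1})$, the first case of Step~3 of Box~B applies, and $\ell_{\theta_j}(Y_t) \leq \eta_j$. Combining~\eqref{eq:omega}, \eqref{eq:Lell}, \eqref{eq:track}, and~\eqref{eq:end} for regime $j-1$, we get
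\begin{equation}
\label{eq:regime}
L_t / t \leq \eta_j + C\eps_{j-1} \qquad \text{for } n_j \leq t \leq n_{j+1}, \quad \text{on } \cE_{j-1} \cap \cE_j.
\end{equation}

\textbf{Step 3: Compact models.}
Use case (a) of Lemma~\ref{lm:steer}. Choose the dates inductively, so large that~\eqref{eq:dates} holds and that the bound~\eqref{eq:prob} is at most $2^{-j}$. Given $\delta$, pick $J \geq 1$ with $2^{1-J} \leq \delta$. With probability at least $1-\delta$, all $\cE_j$ with $j \geq J$ hold. Then $L_t \leq C\eps_{j-1} t$ in every regime $j > J$, and $L_t \leq Dt$ before. This bound is $o(t)$ and does not depend on $\theta$, which proves Theorem~\ref{th:main}.

\textbf{Step 4: Tame models.}
Take $q$ from Lemma~\ref{lm:proxy}. Let $1/\eps_0$ be a large integer, and let
\[
\eps_{j+1} = \eps_j^q \qquad \text{and} \qquad n_j = \eps_j^{-\nu}
\]
for a large integer $\nu \geq 8q$. Use case (b) of Lemma~\ref{lm:steer} with $H_j = \ln(1/\eps_j)$, or case (c) if the model is tame and finite. In both cases, $H_j \leq C\ln(1/\eps_j)$ with $C$ independent of $\nu$, so~\eqref{eq:dates} holds for large $\nu$.

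In regime $j$, we have $t \leq \eps_j^{-\nu q} = \eps_{j-1}^{-\nu q^2}$. Thus $\eps_{j-1} \leq t^{-\alpha}$ with $\alpha = 1/(\nu q^2)$, and $\ln(1/\eps_j) \geq (\ln t)/(\nu q)$. The right-hand side of~\eqref{eq:regime} is therefore at most $C/\ln^2(2t)$ in case (b), and at most $Ct^{-\alpha}$ in case (c).

Covering numbers are polynomial and $\eps_{j+1}^2 \sqrt{n_j} \geq n_j^{1/4}$. By~\eqref{eq:prob}, $\sum_{j \geq J} \P_\theta(\cE_j^c) \leq C\exp(-n_J^{1/5})$. Let $J \geq 1$ be the first index for which this bound is at most $\delta$. Since $n_{j+1} = n_j^q$, we have $n_{J+1} \leq C\ln^C(e/\delta)$. We use $L_t \leq D\,n_{J+1}$ up to round $n_{J+1}$, and~\eqref{eq:regime} afterwards. \qed

\section{Proof of Proposition~\ref{prop:pp}}

\textbf{Part (a).}
Let $\theta \in [-1/10,1/10]$ and consider the following tame model.
\begin{center}
\begin{tabular}{l|cccc}
context & 1 & 2 & 3 & 4 \\ \hline
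group & 0 & 0 & 1 & 1 \\
probability & $1/8$ & $3/8$ & $3/8$ & $1/8$ \\
mean label & $1$ & $(2+\theta)/3$ & $1$ & $0$
\end{tabular}
\end{center}
A policy accepting context $i$ with probability $u_i$ has reward $1/2 + G/16$, where $G = u_1 + (1+2\theta)u_2 + 3u_3 - u_4$. Cross-multiplying successes and failures, it is feasible if and only if
\[
\bigl(u_1 + (2+\theta)u_2\bigr)\, u_4 = 3(1-\theta)\, u_2 u_3.
\]
This implies $u_4 \geq 3u_3\,\phi(u_2)$, where $\phi(u) = (1-\theta)u/(1+(2+\theta)u) < 1$. Hence
\[
G \leq u_1 + (1+2\theta)u_2 + 3u_3\bigl(1-\phi(u_2)\bigr) \leq 4 + \psi(u_2),
\qquad \psi(u) = (1+2\theta)u - 3\phi(u),
\]
and equality requires $u_1 = u_3 = 1$. The function $\psi$ is strictly convex, with $\psi(0) = 0$ and $\psi(1) = 2\theta + 4\theta/(3+\theta)$. So the only optimal policy is $(1,0,1,0)$ for $\theta < 0$, and it is $(1,1,1,3\phi(1))$ for $\theta > 0$. For $\theta = 0$, exactly these two policies are optimal.

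Thus $\opt$ is continuous and $W(0)$ consists of two points. Each of them stays away from $W(\theta)$ for one sign of $\theta$. By Lemma~\ref{lm:comp}, $W_1(0) = \emptyset$. Theorem~\ref{th:tame}(a) applies with $k = 1$ and $N = 2$.

\textbf{Part (b).}
A point of $K_\theta$ is feasible if and only if $\sum_g p_g = B$ and $s_g = v\,p_g$ for a common \emph{level} $v$. Its reward is then $1/2 + B(v - 1/2)$. Let $v_g(\theta)$ be the mean label in group $g$. It is continuous in $\theta$, since the group has probability at least $B$. Accepting a mass $B$ at random in group $g$, and nobody else, is feasible. So the optimal level is at least $\max_g v_g(\theta)$.

We check the assumption of Corollary~\ref{cor:conn}. Let $z$ have masses $(p_g)$ and level $v$. The limit point $w$ is a feasible outcome of $\theta$, with masses $(p'_g)$ and level $v'$. By optimality of $z$ and by passing to the limit, $v \geq v' \geq \max_g v_g(\theta)$.

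In group $g$, accepting a mass $p_g$ at random produces the cost $(p_g,\, v_g(\theta) p_g)$. Mixing this with the policy behind $z$, separately in each group, we reach the costs $(p_g, u\,p_g)_g$ for every $u \in [v',v]$. This is a segment of feasible outcomes from $z$ to a point of level $v'$. The feasible outcomes of level $v'$ form a convex set, so a second segment leads to $w$. All rewards along the way are at least that of $w$. \qed

\section{Proof of Theorem~\ref{th:envy}}

Let $\bar L_t$ be defined like $L_t$, with $t\mu_\theta(\bar\pi_t)$ in place of the sum of the outcomes. Then $|L_t - \bar L_t| \leq \|M_t\|$.

\textbf{A change of measure.}
Suppose that a strategy guarantees $h$ at risk $1/4$. Under every $\theta$, the event
\[
G = \bigl\{ \forall t, \ \bar L_t \leq h(t) + \Upsilon_{t,1/20} \bigr\}
\]
has probability at least $0.7$. Let $|\theta| = 1/(10\sqrt{n})$. The Kullback--Leibler divergence of the first $n$ rounds under $0$ with respect to $\theta$ is at most $4n\theta^2$. By Pinsker's inequality, their total-variation distance is below $0.15$. We conclude:

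$(\star)$ \emph{If an event determined by the first $n$ rounds has $\P_0$-probability at least $1/2$, then its intersection with $G$ has positive probability under $\theta = \pm 1/(10\sqrt{n})$.}

\textbf{Part (a): reduction to counts.}
Let $A_i(t) = \sum_{s \leq t} \pi_s(i)$, where $\pi_s(i)$ is the probability of accepting class $i$, and let $\bar A_i(t) = t - A_i(t)$. Both are non-decreasing. The regret part of $\bar L_t$ is $\theta \sum_i \bar A_i(t)/(2m+1)$ for $\theta \geq 0$, and $|\theta| \sum_i A_i(t)/(2m+1)$ otherwise. The violation part is within constant factors of
\[
\Phi_t = \max_{i < j} \ \min\bigl\{ \bar A_i(t), \, A_j(t) \bigr\}.
\]
Indeed, $\Phi_t$ is a Lipschitz function of the total expected cost and vanishes on $tS$. Conversely, let $i$ be the first class with $\bar A_i(t) > \Phi_t$, or $i = m$ if there is none. Then $\bar A_j(t) \leq \Phi_t$ for $j < i$, and $A_j(t) \leq \Phi_t$ for $j > i$. Setting these quantities to $0$ gives a threshold policy.

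\textbf{Part (a): upper bound.}
Let $\beta = \beta_m$. At first, accept the negative classes, reject the positive ones, and accept class $0$ with probability $1/2$. Let $\tau \leq \infty$ be the first $t$ such that $|\sum_{s \leq t} (r_s - 1/2)| > \Upsilon_{t,\delta}$, and let $\tau_i = \tau^{\beta^{-i}}$ for $0 \leq i \leq m$. If the sum is positive at $\tau$, accept class $i$ at all rounds $t > \tau_i$. If it is negative, reject class $-i$ at all rounds $t > \tau_i$.

By symmetry, consider the case where the sum is positive or $\tau = \infty$. We have $\bar A_i(t) = 0$ for $i < 0$. If $0 \leq i < j$ and $A_j(t) > 0$, then $t > \tau_j \geq \tau_i^{1/\beta}$, so $\bar A_i(t) \leq \tau_i \leq t^\beta$. Hence $\Phi_t \leq t^\beta$ for all $t$.

Assume that $\|M_t\| \leq \Upsilon_{t,\delta}$ for all $t$. Up to $\tau$, the sum above is within $\Upsilon_{t,\delta}$ of $\theta t/2$. So its sign at $\tau$ is that of $\theta$, and $|\theta| t/2 \leq 2\Upsilon_{t,\delta} + 1$ for all $t \leq \tau$. The regret part of $\bar L_t$ is thus at most $|\theta| s$, where $s = \min\{t,\tau_m\}$. Since $s^{\beta^m} \leq \tau$, we have $|\theta| = \tO(s^{-\beta^m/2})$. Therefore $|\theta| s = \tO(t^{1-\beta^m/2}) = \tO(t^\beta)$.

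\textbf{Part (a): lower bound.}
Suppose that $O(t^\beta)$ is guaranteed at risk $1/4$. We may assume that $1/2 < \beta < 1$. On $G$, both $\Phi_t$ and $\bar L_t$ are at most $C_0 t^\beta$, for a constant $C_0$. Let $n$ be large. Under $\P_0$, one of the events $\{\bar A_0(n) \geq n/2\}$ and $\{A_0(n) \geq n/2\}$ has probability at least $1/2$. By symmetry, say it is the first. Let $\theta = 1/(10\sqrt{n})$. By $(\star)$, there is a trajectory in $G$ with $\bar A_0(n) \geq n/2$.

Let $t_0 = n$ and let $t_{i+1}$ be the largest integer with $C_0 t_{i+1}^\beta < t_i/2$. For large $n$, these dates increase, and $t_i$ is of order $n^{\beta^{-i}}$. If $\bar A_i(t_i) \geq t_i/2$ with $i < m$, then $\bar A_i(t_{i+1}) > \Phi_{t_{i+1}}$. This forces $A_{i+1}(t_{i+1}) \leq \Phi_{t_{i+1}} < t_{i+1}/2$, so that $\bar A_{i+1}(t_{i+1}) \geq t_{i+1}/2$. By induction, $\bar A_m(t_m) \geq t_m/2$. The regret bound at $t_m$ then reads
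\[
\frac{\theta\, t_m}{2(2m+1)} \leq C_0\, t_m^\beta,
\qquad \text{so that} \qquad
n^{(1-\beta)\beta^{-m}} = O(\sqrt{n}).
\]
Letting $n \to \infty$ gives $\beta^m \geq 2(1-\beta)$, that is, $\beta \geq \beta_m$.

\textbf{Part (b).}
The model is tame, with $K_\theta = \{(1/2+\theta p,\, p,\, s) : p^2/2 \leq s \leq p - p^2/2\}$, so the upper bound follows from Theorem~\ref{th:tame}.

For the lower bound, let $(p_t,s_t)$ be the expected cost of $\bar\pi_t$. The policy $\bar\pi_{2t}$ is the midpoint of $\bar\pi_t$ and of another policy, with expected cost $(p',s')$, say. Applying~\eqref{eq:envy} to the three policies,
\[
I(\bar\pi_{2t}) = \frac{s_t + s'}{2} - \frac{(p_t+p')^2}{8}
\geq \frac{p_t^2 + p'^2}{4} - \frac{(p_t+p')^2}{8} = \frac{(p_{2t} - p_t)^2}{2}.
\]
Suppose that $O(t/\ln^\zeta(2t))$ is guaranteed at risk $1/4$, with $\zeta > 2$. The function $s - p^2/2$ is Lipschitz on $[0,1]^2$ and vanishes on $S$. Hence, on $G$, we have $|p_{2t} - p_t| \leq C_0 \ln^{-\zeta/2}(2t)$ for all $t$ and a constant $C_0$. These bounds are summable along the powers of $2$. So there is a power of two $n$, not depending on $\theta$, such that on $G$, $|p_{2^j n} - p_n| \leq 1/4$ for all $j \geq 0$.

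Under $\P_0$, one of the events $\{p_n \leq 1/2\}$ and $\{p_n \geq 1/2\}$ has probability at least $1/2$. Say it is the first, and take $\theta = 1/(10\sqrt{n})$; the other case uses $-\theta$. By $(\star)$, some trajectory in $G$ has $p_t \leq 3/4$ at all dates $t = 2^j n$. At these dates, $\bar L_t \geq \theta t(1-p_t) \geq \theta t/4$. This contradicts $\bar L_t = o(t)$ on $G$. \qed

\end{document}
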